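# Learning from Binary Multiway Data at High Signal-to-Noise Ratio: Sharp Rates for Generic Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a low-rank tensor from one binary observation per entry. The error bound of Wang and Li for the constrained maximum likelihood estimator grows exponentially with the signal-to-noise ratio. We show that, for generic tensors of fixed rank at least three, the relative error grows only as its square root. Consider an order-$K$ tensor with random factors, dimensions of order $d$, signal bound $\alpha$ and noise level $\sigma$. The same estimator has mean squared error $O\{(\sigma^2+\alpha^3/\sigma)d^{1-K}\}$, with no logarithmic factor, whenever $\alpha/\sigma\le d^{K-1}/\log^{K+5}d$. A lower bound for all estimators matches this rate and rules out consistency when $\alpha/\sigma\gtrsim d^{K-1}$. The proof shows that a generic low-rank tensor is stably determined by its signs and its entries near zero.

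## 1 Introduction

### 1.1 Motivation

Relational networks, click records and brain connectivity data are often stored as binary tensors. Wang and Li (2020) model such data by adding noise of level $\sigma$ to a rank-$R$ tensor $\Theta_{\rm true}$, whose entries are bounded by $\alpha$, and keeping the signs. Their main theorem states that, with probability $1-\exp(-c\sum_kd_k)$, the constrained maximum likelihood estimator (MLE) satisfies

$$
\operatorname{Loss}(\hat\Theta,\Theta_{\rm true}):=\frac{\|\hat\Theta-\Theta_{\rm true}\|_F}{\sqrt{\prod_kd_k}}\le\min\left\{2\alpha,\ C(\alpha,\sigma)\sqrt{\frac{R^{K-1}\sum_kd_k}{\prod_kd_k}}\right\}.\tag{1}
$$

The factor $C(\alpha,\sigma)$ is of order $\sigma e^{\alpha/\sigma}$ for the logistic link and $\sigma e^{\alpha^2/\sigma^2}$ for the probit link. Thus (1) is trivial once the signal-to-noise ratio (SNR) $\alpha/\sigma$ exceeds a multiple of the logarithm of the dimension.

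The exponential factor comes from treating every entry as if it had magnitude $\alpha$. In a typical tensor, however, a fraction of order $\sigma/\alpha$ of the entries lies within $\sigma$ of zero, and these entries remain informative. This article determines how accurately they allow the whole tensor to be recovered.

### 1.2 Related Work

*Binary tensor decomposition.* The closest work is Wang and Li (2020), whose model, estimator and loss we keep. Related bounds cover 1-bit tensor completion (Ghadermarzy et al., 2019), ordinal data (Lee and Wang, 2020) and Tucker models (Han et al., 2022). The covering numbers of Zhang and Kileel (2023) bear on the dependence on the rank. We address the dependence on the SNR.

*1-bit matrix completion.* Davenport et al. (2014), Cai and Zhou (2013) and Klopp et al. (2015) bound the parameter error through the least favorable behavior of the link on $[-\alpha,\alpha]$. This again costs an exponential factor. To our knowledge, the rate below is new for matrices as well.

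*Binary regression at low noise.* With observed Gaussian covariates, polynomial dependence on the SNR is known (Ostrovskii and Bach, 2021; Kuchelmeister and van de Geer, 2024; Chardon et al., 2024). We borrow from Kuchelmeister and van de Geer the separate treatment of length and direction, and our exponent agrees with theirs. In the tensor problem the covariates are themselves unknown, so the convex localization used in these papers is unavailable.

*Projective rigidity.* Goaoc et al. (2018) show that order types determine a planar measure projectively when its support has nonempty interior. Our Lemma 6 is a qualitative statement of the same kind, proved with classical Möbius nets (Veblen and Young, 1910). The statistical problem also requires linear stability on a very sparse set of entries, which is the main work here.

### 1.3 Our Contributions

First, for tensors with random factors and fixed rank $R\ge3$, we replace the exponential factor in (1) by $\sqrt{\sigma^2+\alpha^3/\sigma}$. The range of SNR in which the MLE is known to be consistent grows from logarithmic to nearly $d^{K-1}$.

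Second, we prove a matching lower bound under the same factor distribution. This determines the phase diagram outside a polylogarithmic window.

Lastly, we prove a stability inequality that holds for all bounded competitors of rank at most $R$, however ill-conditioned. We also show that it fails at rank two, and that the new rate cannot hold for all tensors.

### 1.4 Notation and Organization

Put $d=\max_kd_k$, $N=\prod_kd_k$ and $q=K-1$. The Euclidean norm is $|\cdot|$, the coordinatewise product is $\circ$, and $\mathbb S$ is the unit sphere of $\mathbb R^R$ with its uniform probability measure. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $K$, $R$ and the constant $\kappa$ below, unless indicated.

Section 2 gives the model, Section 3 the results and Section 4 their proofs. Section 5 concludes, and Appendix A contains the technical lemmas.

## 2 Model

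### 2.1 Low-rank Bernoulli Model

We index the rows of the $K$ factor matrices by $i$, ranging over the disjoint union of the modes. An entry $\omega$ is a tuple with one row from each mode. Let $P(z_1,\dots,z_K)=\sum_{r=1}^R\prod_kz_{k,r}$. Given factor rows $a_i\in\mathbb R^R$, write $a_\omega=(a_i)_{i\in\omega}$. The entries of $\Theta_{\rm true}$ and the observations $y_\omega\in\{-1,1\}$ satisfy

$$
\theta_\omega=\alpha P(a_\omega),\qquad \mathbb P(y_\omega=1\mid\Theta_{\rm true})=F(\theta_\omega/\sigma).
$$

The observations are conditionally independent, and $F$ is the standard logistic or normal distribution function.

**(A) (Generic factors)** The numbers $K\ge2$, $R\ge3$ and $\kappa\ge1$ are fixed, and $d_k\ge d/\kappa$ for all $k$. The rows $a_i$ are independent. Each has a density that vanishes outside the unit ball, is at most $\kappa$, and is at least $1/\kappa$ on the ball of radius $1/\kappa$ about the origin.

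Under (A), $\|\Theta_{\rm true}\|_{\max}\le\alpha$. Up to normalization, (A) includes the independent uniform factor entries simulated by Wang and Li.

### 2.2 Rank-constrained Likelihood-based Estimation

The log-likelihood and the search space are

$$
\mathcal L(\Theta')=\sum_\omega\log F(y_\omega\theta'_\omega/\sigma),\qquad
\mathcal D=\{\Theta':\operatorname{rank}(\Theta')\le R,\ \|\Theta'\|_{\max}\le\alpha\},
$$

where rank means CP rank. We consider every $\hat\Theta\in\mathcal D$ with $\mathcal L(\hat\Theta)\ge\mathcal L(\Theta_{\rm true})$. This includes the MLE over any compact subset of $\mathcal D$ that contains the truth.

## 3 Statistical Properties

### 3.1 Performance Upper Bound

Define

$$
\psi=\min\left\{\alpha,\ \sqrt{\Big(\sigma^2+\frac{\alpha^3}{\sigma}\Big)\frac{\sum_kd_k}{\prod_kd_k}}\right\}.
$$

**Theorem 1 (Statistical convergence).** *Assume (A) and $\alpha/\sigma\le d^{K-1}/\log^{K+5}d$. With probability at least $1-Cd^{-1/2}$ over the factors and the observations, every $\hat\Theta\in\mathcal D$ with $\mathcal L(\hat\Theta)\ge\mathcal L(\Theta_{\rm true})$ satisfies*

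$$
\operatorname{Loss}(\hat\Theta,\Theta_{\rm true})\le C\psi .
$$

For example, take $K=3$ and $\alpha/\sigma=d$. The relative error $\operatorname{Loss}/\alpha$ is then $O(d^{-1/2})$, whereas (1) bounds it only by $2$.

The main ingredient is geometric. To state it, rescale so that $\alpha=1$. Put $\nu=\sigma d^{q}$, which is the order of the number of informative entries in a typical slice. Define

$$
\mathcal E(\Theta')=\sum_\omega D_\omega^2,\qquad
D_\omega=\begin{cases}\min\{1,|\theta'_\omega-\theta_\omega|/\sigma\},&|\theta_\omega|\le\sigma,\\ \mathbf 1\{\theta_\omega\theta'_\omega\le0\},&|\theta_\omega|>\sigma.\end{cases}
$$

A *representation* of $\Theta'$ consists of a $K$-linear form $\mathcal C$ on $\mathbb R^R$ and vectors $z_i$ with $\theta'_\omega=\mathcal C(z_\omega)$. Write $a_i=\tau_ix_i$ with $\tau_i>0$ and $x_i\in\mathbb S$. We measure the error of a row by

$$
\delta_i=\min\{1,|s_i|+|w_i|\},\qquad\text{where } z_i=a_i+s_ix_i+\sigma w_i,\quad w_i\perp x_i .
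$$

**Proposition 1 (Stability).** *Assume (A) and $\alpha=1$. There are constants $\sigma_0,\chi_0>0$ with the following property. If $\sigma\le\sigma_0$ and $\nu\ge\log^{K+5}d$, then with probability at least $1-Cd^{-1/2}$, every $\Theta'\in\mathcal D$ satisfies*

$$
\|\Theta'-\Theta_{\rm true}\|_F^2\le C\,\mathcal E(\Theta')/\sigma.\tag{2}
$$

*On the same event, if $\mathcal E(\Theta')\le\chi^2\nu d$ and $0<\chi\le\chi_0$, then $\Theta'$ has a representation with*

$$
\max_i|z_i|\le C,\qquad\|\mathcal C-P\|\le C\sigma\chi,\qquad\sum_i\delta_i^2\le Cd\chi^2.\tag{3}
$$

**Remark 1.** Theorem 1 cannot hold for all of $\mathcal D$. The constant tensors with values $\alpha$ and $\alpha/2$ both produce only ones with probability at least $1-NF(-\alpha/(2\sigma))$. They are indistinguishable when $\alpha/\sigma\ge C\log d$.

**Remark 2.** Inequality (2) fails for $R=2$. Take rows uniform on $[-1/3,1/3]^2$ and write the two rank-one terms as $\theta=u^3-v^3$. The tensor $\theta'=3|uv|(u-v)$ lies in $\mathcal D$, has the same signs, and has loss of constant order. If $|\theta|\le\sigma$ and $|u|\ge\eta$, then $\theta-\theta'=(u-v)^3=O_\eta(\sigma^3)$ for small $\sigma$. Also $\sup_\sigma\sigma^{-1}\mathbb P(|\theta|\le\sigma,|u|<\eta)\to0$ as $\eta\to0$, since $u^3,v^3$ are independent with square-integrable densities. Hence $\mathbb E\,\mathcal E(\Theta')=o(\sigma N)$ as $\sigma\to0$.

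### 3.2 Information-theoretical Lower Bound

The next bound applies even to estimators that know the factor distribution.

**Theorem 2 (Lower bound for generic tensors).** *Assume (A). For every $\varepsilon>0$ there are $c_\varepsilon,d_\varepsilon>0$ such that, for all $d\ge d_\varepsilon$, all $\alpha,\sigma>0$ and every estimator $\hat\Theta$,*

$$
\mathbb P\{\operatorname{Loss}(\hat\Theta,\Theta_{\rm true})\ge c_\varepsilon\psi\}\ge1-\varepsilon .
$$

The lower bound of Wang and Li is of order $\min(\alpha,\sigma d^{-q/2})$, which decreases as the noise vanishes. Theorem 2 shows that the optimal error instead increases once $\sigma$ falls well below $\alpha$.

### 3.3 Phase Diagram

Put $\beta=\alpha/\sigma$ and $n=d^{K-1}$. The table gives the order of $\operatorname{Loss}/\alpha$.

| SNR | Bound (1), probit link | Optimal error under (A) |
|---|---|---|
| $\beta\lesssim n^{-1/2}$ | $1$ | $1$ |
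| $n^{-1/2}\lesssim\beta\lesssim1$ | $1/(\beta\sqrt n)$ | $1/(\beta\sqrt n)$ |
| $1\lesssim\beta\le n/\log^{K+5}d$ | $\min\{1,e^{\beta^2}/(\beta\sqrt n)\}$ | $\sqrt{\beta/n}$ |
| $\beta\gtrsim n$ | $1$ | $1$ |

In the third phase the relative error is $\nu^{-1/2}$. Consistency ends, up to logarithmic factors, when a slice contains only a bounded number of informative entries.

## 4 Proofs

We take $\alpha=1$ throughout. By (A), each row can be flagged independently, with a fixed probability at most $1/2$, so that a flagged row is uniform on the shell $1/(2\kappa)\le|a|\le1/\kappa$. We call flagged rows *anchors* and condition on the flags. The conditional densities remain bounded. Except with probability $Ce^{-cd}$, every mode has at least $cd$ anchors, and we assume this.

Let $J$ contain one row from each mode but one. Write $V_J$ and $v_J$ for the coordinatewise products of its vectors $a_j$ and $x_j$, respectively. Put $t_\omega=P(x_\omega)/\sigma$. Then $|\theta_\omega|\le\sigma|t_\omega|$, and the two are comparable when $\omega$ consists of anchors. Since $|z|\ge\prod_r|z_r|^{1/R}$ and $2/R<1$, the bounded densities give

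$$
\mathbb E|V_J|^{-2}\lesssim1,\qquad\mathbb E\,\tau_i^{-2}\lesssim1.\tag{4}
$$

### 4.1 Proof of Theorem 1

For $\sigma\ge\sigma_0$ the claim follows from (1). Its proof requires only rank at most $R$ and covers the likelihood level set (Wang and Li, 2020, Theorem 1 and Remark 1).

Let $\sigma\le\sigma_0$, let $d$ be large, and work on the event of Proposition 1. By (2), it suffices to prove $\mathcal E(\hat\Theta)\lesssim d$. Put $\ell=-\log F$ and $\phi_\omega=\theta_\omega/\sigma$, with the same notation for other tensors.

*Step 1: informative entries.* With probability $1-O(1/d)$,

$$
\sum_\omega e^{-|\phi_\omega|/2}\lesssim\nu d,\qquad-\mathcal L(\Theta_{\rm true})\lesssim\nu d,\qquad\sum_i\tau_i^{-1}\lesssim d.\tag{5}
$$

Indeed, integrating $e^{-|\phi_\omega|/2}$ over a row $i\in\omega$ gives $O(\sigma/|V_{\omega\setminus i}|)$. For two distinct entries, integrate over a mode in which they differ and apply (4). The expected product is $O(\sigma^2)$. Only $O(N^2/d)$ pairs share a row, so the first sum has mean $O(\sigma N)$ and variance $O(\sigma N+\sigma^2N^2/d)$.

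Given the factors, the first two moments of $\ell(y_\omega\phi_\omega)$ are $O(e^{-|\phi_\omega|/2})$. Chebyshev's inequality and (4) now give all three bounds.

*Step 2: a preliminary rate.* Let $h_\omega^2(\Theta')$ be one minus the Hellinger affinity between the Bernoulli laws at $\theta_\omega$ and $\theta'_\omega$, and let $H^2=\sum_\omega h_\omega^2$. Since $h_\omega^2\gtrsim\{F(\phi_\omega)-F(\phi'_\omega)\}^2$, we have $D_\omega^2\lesssim h_\omega^2$.

We use the code-length argument of Barron and Cover (1991). Given the factors,

$$
\mathbb E\exp[\{\mathcal L(\Theta')-\mathcal L(\Theta_{\rm true})\}/2]\le e^{-H^2(\Theta')}.
$$

Take a countable family, depending only on the factors, with weights satisfying $\sum e^{-\Gamma(\Theta')}\le1$. By Markov's inequality, with probability at least $1-e^{-d}$ all its members satisfy

$$
H^2(\Theta')\le\tfrac12\{\mathcal L(\Theta_{\rm true})-\mathcal L(\Theta')\}+\Gamma(\Theta')+d.\tag{6}
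$$

Each tensor in $\mathcal D$ has a Tucker form with orthonormal factors and a core of norm at most $\sqrt N$. Hence $\mathcal D$ has a $d^{-C}$-net of cardinality $e^{O(d\log d)}$. Since $\sigma\ge d^{-q}$, both $\mathcal L$ and $H^2$ have Lipschitz constants polynomial in $d$. Applying (6) to the net gives

$$
\mathcal E(\hat\Theta)\lesssim H^2(\hat\Theta)\lesssim d\log d.\tag{7}
$$

*Step 3: randomized rounding.* Write $\mathcal E=\mathcal E(\hat\Theta)$, and take the representation (3) with $\chi^2=(\mathcal E+d)/(\nu d)$. Call a row *exceptional* if $\delta_i\ge\tau_i/2$. By (3), (5) and (7), the number of exceptional rows is at most

$$
\#\{i:\tau_i\le1/\log d\}+4\log^2d\sum_i\delta_i^2\lesssim d/\log d .
$$

Every other row has the form $z_i=\lambda_i(a_i+\sigma w_i')$, where $\lambda_i=1+s_i/\tau_i\in[1/2,3/2]$ and $w'_i=w_i/\lambda_i$.

Put $\xi=\nu^{-1/2}$. Round each of the following numbers to an adjacent point of $\xi\mathbb Z$, independently and without bias:

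- $\lambda_i-1$ and the coordinates of $w_i'$, for nonexceptional rows;
- the coordinates of $z_i/\sigma$, for exceptional rows;
- the coefficients of $(\mathcal C-P)/\sigma$.

By multilinearity, the resulting tensor $\tilde\Theta$ has mean $\hat\Theta$ and satisfies

$$
|\tilde\phi_\omega-\hat\phi_\omega|\le C\xi(1+|\hat\phi_\omega|).\tag{8}
$$

It is specified by the exceptional set and $O(d)$ integers $n_j$. The weights $\Gamma=Cd+2\sum_j\log(1+|n_j|)$ are therefore admissible in (6). The exceptional rows and the core contribute $O(d)$. Any other row contributes $O\{\log(2+\delta_i/\xi)+\log(1/\tau_i)\}$. Jensen's inequality, (3) and (5) give

$$
\Gamma(\tilde\Theta)\lesssim d\log(2+\mathcal E/d).\tag{9}
$$

*Step 4: the cost of rounding.* Let $W(u)=(1+u^4)F(-|u|)$. Both links satisfy $(1+u^2)\ell''(u)\lesssim\ell(u)+W(u)$. For the logistic link this follows from $\ell''(u)=F(u)F(-u)$, and for the probit link from Mills' ratio. Moreover,

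$$
\ell(u')+W(u')\lesssim\ell(u)+W(u)+1/N\qquad\text{if }|u'-u|\le C\xi(1+|u|).
$$

For $u\le1$ this holds because $\ell$ is comparable to a power of $1+|u|$ and $W$ is bounded. For $1\le u\le C'\log d$, both functions have logarithmic derivative $O(\log d)$, while $\xi\log^2d\le1$. For larger $u$, both are below $1/N$.

Taylor's theorem and unbiasedness now yield

$$
\mathbb E_{\rm round}\{\mathcal L(\hat\Theta)-\mathcal L(\tilde\Theta)\}\lesssim\xi^2\Big\{1-\mathcal L(\hat\Theta)+\sum_\omega W(\hat\phi_\omega)\Big\}.
$$

If $|\hat\phi_\omega|\ge|\phi_\omega|-1$, then $W(\hat\phi_\omega)\lesssim e^{-|\phi_\omega|/2}$. Otherwise, log-concavity gives $F(-|\phi_\omega|)\le2F(-1)F(-|\hat\phi_\omega|)$, where $2F(-1)<1$. In that case $h_\omega^2(\hat\Theta)\gtrsim F(-|\hat\phi_\omega|)$, so $W(\hat\phi_\omega)\lesssim h_\omega^2(\hat\Theta)\log^4d+1/N$.

By (5) and (7), the expected cost is $O\{\xi^2(\nu d+d\log^5d)\}=O(d)$. Fix a rounding with at most this cost. Then (6) and (9) give $H^2(\tilde\Theta)\lesssim d\log(2+\mathcal E/d)$.

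Finally, (8) implies $D_\omega(\hat\Theta)\lesssim D_\omega(\tilde\Theta)+\xi$ on the $O(\nu d)$ entries with $|\phi_\omega|\le1$. On any other entry with $D_\omega(\hat\Theta)=1$, it gives $\operatorname{sign}(\phi_\omega)\tilde\phi_\omega\le1/2$, so $h^2_\omega(\tilde\Theta)\gtrsim1$. Therefore

$$
\mathcal E\lesssim H^2(\tilde\Theta)+d\lesssim d\log(2+\mathcal E/d),
$$

which forces $\mathcal E\lesssim d$. ∎

### 4.2 Proof of Proposition 1

Under (3), $|\theta'_\omega-\theta_\omega|\lesssim\sum_{i\in\omega}\delta_i+\sigma\chi$. Hence $\|\Theta'-\Theta_{\rm true}\|_F^2\lesssim N\chi^2$, a bound that is trivial when $\chi>\chi_0$. Letting $\chi^2$ decrease to $\mathcal E(\Theta')/(\nu d)$ proves (2).

For (3), we use the events $\mathcal G_m$ and numbers $\eta_m\downarrow0$ defined after Lemma 4. When $\sigma\le\eta_m$, the event $\mathcal G_m$ has probability at least $1-C_md^{-1/2}$. It suffices to find one $m$ such that (3) holds with $C=m$ on $\mathcal G_m$ whenever $d\ge m$, $\sigma\le\eta_m$ and $\chi\le1/m$.

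Suppose there is a counterexample for each $m$. We obtain a deterministic *typical sequence* of factors, with $d\to\infty$ and $\sigma\to0$, and tensors $\Theta'\in\mathcal D$ with $\mathcal E(\Theta')\le\chi^2\nu d$ and $\chi\to0$. We reach a contradiction by proving (3) with a bounded constant along a subsequence. All limits below refer to this sequence.

*Step 1: the signs determine the directions.* The anchor directions are asymptotically uniform, and $\mathcal E=o(N)$. Thus $\theta_\omega\theta'_\omega>0$ for all but $o(N)$ entries consisting of anchors.

Take any representation of $\Theta'$. In each mode, apply Lemma 6 to the pairs $(x_i,z_i)$ and $(v_J/|v_J|,\mathcal C(\cdot,z_J))$. After changes of basis, all but $o(d)$ anchors satisfy

$$
z_i=\lambda_i\tau_i(x_i+u_i),\qquad\lambda_i>0,\quad u_i\perp x_i,\quad\max_i|u_i|\to0.
$$

We call these anchors *retained*. Rescale one mode so that $\|\mathcal C\|=\|P\|$. Every limit $\mathcal C_\infty$ satisfies $\mathcal C_\infty P\ge0$ on $\mathbb S^K$, so it vanishes wherever $P$ changes sign. Lemma 8 gives $\mathcal C\to P$.

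We record two expansions. Let $\Pi_i$ be the projection onto $x_i^\perp$, and put $P_M=\sum_kP(\cdot,\dots,M_k\,\cdot,\dots,\cdot)$. For $B=(B_1,\dots,B_K)$ with $\|B-I\|\le1/4$, replacing $z_i$ by $B_kz_i$ and $\mathcal C$ by $\mathcal C(B_1^{-1}\cdot,\dots,B_K^{-1}\cdot)$ preserves $\Theta'$. It changes $u_i$, $\log\lambda_i$ and $\mathcal C$ by $O(\|B-I\|)$. If $B_k=I-\rho M_k$ with $M_k$ fixed and $\rho\to0$, the changes are

$$
\Delta u_i=-\rho\Pi_iM_kx_i+o(\rho),\qquad\Delta\mathcal C=\rho P_M+o(\rho),\qquad\Delta\log\lambda_i=O(\rho).\tag{10}
$$

Next, write $u_i=\rho w_i$ and $\mathcal C-P=\rho G$ for any $\rho>0$. With $L_\omega$ and $Q_\omega$ as in Lemma 9, multilinearity gives

$$
\mathcal C((x+u)_\omega)=\sigma t_\omega+\rho\{L_\omega+o(Q_\omega)\}\tag{11}
$$

uniformly over entries of retained anchors. Each omitted term contains at least two of the small quantities $u_i$ and $\mathcal C-P$.

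*Step 2: the direction error is $o(\sigma)$.* Fix $\varepsilon\in(0,1/2]$. Let $\operatorname{qu}_\varepsilon$ denote the $(1-\varepsilon)$-quantile over the retained anchors of a mode, maximized over the modes. Choose positive $\rho_0\to0$ bounding $\max|u_i|+\|\mathcal C-P\|$.

As in Ekeland's variational principle, choose the change of basis, with $\|B-I\|\le1/4$, to minimize

$$
\rho+\sqrt{\rho_0}\,\|B-I\|,\qquad\rho:=\|\mathcal C-P\|+\operatorname{qu}_\varepsilon|u_i|,
$$

where $\rho$ is evaluated after the change. Comparison with $B=I$ gives $\|B-I\|\le\sqrt{\rho_0}$, so the conclusions of Step 1 persist.

Suppose $\rho\ge c_1\sigma$ along a subsequence, with $c_1>0$. Apply Lemma 9 with marks $(0,u_i/\rho)$ and $G=(\mathcal C-P)/\rho$.

In case (a), the further change (10) reduces $\rho$ to $o(\rho)$ and alters the penalty by $o(\rho)$. This contradicts minimality.

In case (b), $L^*\ne0$. Choose a closed rational interval $T\subset[-1,1]\setminus\{0\}$ whose points have the sign opposite to $L^*$ and modulus at most $c_1|L^*|/4$. By (11), at least $c'\nu d$ entries have $t_\omega\in T$ and $\theta_\omega\theta'_\omega<0$. On these entries $D_\omega$ is bounded away from zero, contradicting $\chi\to0$.

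Thus $\rho=o(\sigma)$ for every fixed $\varepsilon$. Let $\varepsilon\to0$ slowly and discard $o(d)$ more anchors. We obtain a representation with

$$
\rho_1:=\max|u_i|+\|\mathcal C-P\|=o(\sigma).\tag{12}
$$

*Step 3: most anchors have error $O(\chi)$.* Fix a small constant $\varepsilon$, to be specified in Step 4. In addition to changes of basis, allow multiplication of the rows of mode $k$ by $e^{b_k}$, where $\sum_kb_k=0$. Put $\vartheta=(\rho_1/\sigma+\sigma)^{1/2}\to0$, and choose $(B,b)$ to minimize

$$
\mu+\vartheta\|B-I\|/\sigma,\qquad\mu:=\|\mathcal C-P\|/\sigma+\operatorname{qu}_\varepsilon\big(|\log\lambda_i|+|u_i|/\sigma\big).
$$

The minimum exists because $\mu\to\infty$ as $|b|\to\infty$. Comparison with $(I,b)$ gives $\vartheta\|B-I\|/\sigma\le\rho_1/\sigma+C\|B-I\|$. Hence $\|B-I\|=o(\sigma)$, and (12) persists.

Suppose $\mu/\chi\to\infty$ along a subsequence. Apply Lemma 9 with marks $(\log\lambda_i,u_i/\sigma)/\mu$ and $G=(\mathcal C-P)/(\sigma\mu)$.

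In case (a), we may assume that $\mu$ either tends to zero or is bounded away from zero. Subtract $\mu\bar s_k$ from $\log\lambda_i$ in mode $k$. If $\mu\to0$, also apply (10) with $\rho=\sigma\mu$. Otherwise, the terms involving $u_i$ and $\mathcal C-P$ are already $o(\mu)$ by (12). In both situations $\mu$ falls to $o(\mu)$ and the penalty changes by $o(\mu)$, contradicting minimality.

In case (b), choose $T=\pm[1/2,1]$ so that $S^*$ and $L^*/t$ do not have opposite signs on $T$. For $t_\omega\in T$, (11) and (12) give

$$
\log(\theta'_\omega/\theta_\omega)=\mu\{S_\omega+L_\omega/t_\omega+o(Q_\omega)\}.
$$

This has modulus at least $c'\mu$ on at least $c'\nu d$ entries, for some $c'>0$. On them $c\sigma\le|\theta_\omega|\le\sigma$, so $D_\omega\ge c''\min(1,\mu)$. Thus $\min(1,\mu)=O(\chi)$, again a contradiction.

We conclude that $\mu=O(\chi)$. In particular, $g:=\|\mathcal C-P\|/\sigma=O(\chi)$, and $\delta_i=O(\chi)$ for all but a fraction $2\varepsilon$ of the anchors in each mode.

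*Step 4: all rows.* We first bound $z_i$. Let $J$ range over tuples of the accurate anchors just found, in the modes other than that of $i$. Then $\mathcal C(\cdot,z_J)=V_J+o(1)$. The average of $V_JV_J^\top$ is a coordinatewise product of second-moment matrices. Each of these is $\succeq cI$ by equidistribution, so the product is $\succeq c^qI$ by the Schur product theorem. Since $|\mathcal C(z_i,z_J)|\le1$, we get $|z_i|\le C$, with $C$ independent of $\varepsilon$.

Now take $\omega=(i,J)$ in the set $\mathcal N_i$ of Lemma 3, and let $s_j,w_j$ be as in Section 3.1. If $\delta_J:=\sum_{j\in J}\delta_j$ is below a small constant, then

$$
\frac{\theta'_\omega-\theta_\omega}{\sigma}=\Big\{\prod_{j\in J}(\tau_j+s_j)\Big\}\big(s_it_\omega+\langle w_i,v_J\rangle\big)+O(\delta_J+g).
$$

The product is bounded below because $J$ consists of anchors. Hence, for any value of $\delta_J$,

$$
\min\{1,|s_it_\omega+\langle w_i,v_J\rangle|\}\lesssim D_\omega+\delta_J+g.
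$$

Sum over $\mathcal N_i$, square, and sum over $i$. Lemma 3 and the Cauchy–Schwarz inequality give, for $\gamma\in[\sigma,1]$,

$$
\|\delta\|_2^2\le C\Big\{\frac{\mathcal E}{\nu}+dg^2+\Big(\gamma^{c_0}+\frac1{\log d}\Big)\|\delta\|_2^2+\frac1{\gamma d}\Big(\sum_{j\text{ anchor}}\delta_j\Big)^2\Big\},
$$

with $C$ independent of $\varepsilon$ and $\gamma$. By Step 3, the last sum is at most $O(d\chi)+\sqrt{2K\varepsilon d}\,\|\delta\|_2$. Choose first $\gamma$ and then $\varepsilon$ small enough to absorb the terms in $\|\delta\|_2^2$. This gives $\|\delta\|_2^2=O(d\chi^2)$ and proves (3). ∎

### 4.3 Proof of Theorem 2

Reveal all the factors except the lengths $\tau_i$ of the anchors in mode 1. These lengths remain independent, with densities bounded above and below on $[1/(2\kappa),1/\kappa]$. Slice $i$ has entries $\tau_ig_{iJ}$, where $g_{iJ}=\langle x_i,V_J\rangle$ is known.

Projecting the corresponding slice of $\hat\Theta$ onto $(g_{iJ})_J$ defines an estimator $\hat\tau_i$. By the Schur product theorem, with probability tending to one, $\sum_Jg_{iJ}^2\gtrsim d^q$ for all $i$. On that event,

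$$
\operatorname{Loss}^2(\hat\Theta,\Theta_{\rm true})\gtrsim d^{-1}\sum_i(\hat\tau_i-\tau_i)^2.\tag{13}
$$

Both links satisfy $F'(u)^2/\{F(u)F(-u)\}\lesssim e^{-|u|}$. The laws of slice $i$ at lengths $\tau,\tau'$ therefore have Hellinger distance, and hence total variation distance, at most $C|\tau-\tau'|\sqrt{I_i}$, where

$$
I_i=\sum_J(g_{iJ}/\sigma)^2e^{-|g_{iJ}|/(2\kappa\sigma)}.
$$

We have $|g_{iJ}|\le1$, and $g_{iJ}$ has a bounded density by (4). Thus $\mathbb EI_i\lesssim d^q\min(\sigma,\sigma^{-2})\lesssim\psi^{-2}$.

For small $\gamma>0$, cut the range of $\tau_i$ into equal intervals of length comparable to $\gamma\psi$. Within each interval, replace the law of slice $i$ by its law at the left endpoint. This changes any probability by at most $C\gamma\psi\,\mathbb E\sqrt{I_i}\lesssim\gamma$. After the replacement, the data are independent of the position of $\tau_i$ within its interval, given that interval. Consequently

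$$
\mathbb P(|\hat\tau_i-\tau_i|\le\gamma^2\psi)\lesssim\gamma.
$$

By Markov's inequality, with probability $1-C\gamma$ at least half of these anchors have error above $\gamma^2\psi$. Take $\gamma$ to be a small multiple of $\varepsilon$ and apply (13). ∎

## 5 Conclusions

For generic tensors of fixed rank at least three, the constrained MLE attains the optimal joint dependence on dimension and SNR. Weak noise costs a factor $\sqrt{\alpha/\sigma}$ in relative error.

Several questions remain. Our constants come from a compactness argument, so their dependence on $R$ is not explicit. The optimal rate is determined only up to logarithmic factors when $d^{K-1}/\log^{K+5}d<\alpha/\sigma\ll d^{K-1}$. Ranks one and two need a separate analysis. Finally, like (1), Theorem 1 does not address the cost of reaching the likelihood level set.

## Appendix A: Technical Lemmas

### A.1 Random Factors

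Here $\sigma\le1$ and $\nu\ge\log^{K+5}d$, and $J$ ranges over anchor tuples in $q$ given modes. A vector is *$\zeta$-regular* if at most one of its coordinates has modulus below $\zeta$. If $v_J$ is $\zeta$-regular, so is every partial product of its factors. Let $\angle(v,v')$ be the sine of the angle between two vectors, and put $c_0=1/(4q)$. Constants may depend on $\zeta$.

Suppose $x$ has a bounded density on $\mathbb S$ and $|v|,|v'|\ge\zeta$. Then

$$
\mathbb P\{|\langle x,v\rangle|\le\eta,\ |\langle x,v'\rangle|\le\eta\}\lesssim\frac{\eta^2}{\eta+\angle(v,v')}.\tag{14}
$$

If $\angle(v,v')\le C\eta$, one constraint gives this bound. Otherwise, the projection of $x$ onto the span of $v,v'$ lies in a parallelogram of area $O(\eta^2/\angle(v,v'))$ inside the disc of radius $1/2$, where its density is bounded.

**Lemma 1.** *Let $\varphi:\mathbb S^q\to[0,1]$ have integral at most $p$ in each variable when the others are fixed. Put $X=\sum_J\varphi(x_J)$ and $b=(d^{q-1}p+1)\log^{q-1}d$. For every fixed $A$, with probability $1-O(d^{-A})$, every subsum with one row fixed is at most $C_Ab$, and*

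$$
2^{-q}\mathbb EX-C_Ab\log d\le X\le2^q\mathbb EX+C_Ab\log d.
$$

*Proof.* We use induction on $q$. The subsum bound is trivial for $q=1$. For larger $q$, it follows by conditioning on the fixed row and applying the upper bound for $q-1$.

By Chernoff's inequality, a sum of independent variables in $[0,b']$ with mean $m$ lies in $[m/2-C_Ab'\log d,\ 2m+C_Ab'\log d]$ with probability $1-O(d^{-A})$. Condition on all modes but the first, and apply this to the subsums truncated at $C_Ab$. The subsum bound holds with an arbitrarily large exponent. By Markov's inequality, truncation therefore changes the conditional mean by at most one, outside an event of probability $O(d^{-A})$.

Repeat for the remaining modes. Once the first mode is integrated out, the summands are at most $d^{q-1}p$, so no further truncation is needed. ∎

**Lemma 2.** *With probability $1-O(1/d)$, for all $y\in\mathbb S$ and $\gamma\in[\sigma,1]$,*

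$$
\sum_{J:\ v_J\ \zeta\text{-regular},\ \angle(y,v_J)\le\gamma}\frac1{\sigma+\angle(y,v_J)}\lesssim d^q\Big(\gamma^{c_0}+\frac1{\log d}\Big).
$$

*Proof.* Let $\varphi$ indicate that $v_J$ is regular and $\angle(y,v_J)\le s$. Write $v_J=p\circ x$, where $x$ is one factor. We may assume $p$ has two coordinates of modulus at least $\zeta$. A unit vector $n\perp y$ supported on these coordinates satisfies $|\langle n\circ p,x\rangle|\le s$ whenever $\varphi=1$. So each one-variable integral is $O(s)$.

If $\min_r|p_r|\ge s^{1/4}$, then $x$ must lie within $O(s^{3/4})$ of a fixed line. This has probability $O(s^{3/2})$ because $R\ge3$. The condition on $p$ fails with probability $O(s^{c_0})$. Hence $\mathbb E\varphi\lesssim s^{1+c_0}$.

Lemma 1 now bounds the count by $C\{d^qs^{1+c_0}+(d^{q-1}s+1)\log^qd\}$. A union bound covers all dyadic $s\in[\sigma,4]$ and a $\sigma$-net of values of $y$, and doubling $s$ covers every $y$. Divide by $s$ and sum over dyadic $s\le2\gamma$. ∎

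**Lemma 3.** *Let $\sigma$ be below a small constant. With probability $1-O(d^{-1/2})$, every row $i$ has a set $\mathcal N_i$ of $O(\nu)$ entries $\omega=(i,J)$, with $J$ consisting of anchors and $|t_\omega|\le1$, such that the following hold.*

*(i) For all $s\in\mathbb R$ and $w\perp x_i$,*

$$
\sum_{\omega\in\mathcal N_i}\min\{1,|st_\omega+\langle w,v_J\rangle|\}\gtrsim\nu\min\{1,|s|+|w|\}.
$$

*(ii) For all $\gamma\in[\sigma,1]$ and all $\delta\ge0$ indexed by anchors, with $\delta_J=\sum_{j\in J}\delta_j$,*

$$
\sum_i\Big(\sum_{(i,J)\in\mathcal N_i}\delta_J\Big)^2\lesssim\nu^2\Big\{\Big(\gamma^{c_0}+\frac1{\log d}\Big)\|\delta\|_2^2+\frac{\|\delta\|_1^2}{\gamma d}\Big\}.
$$

*Proof.* Except with probability $O(d\cdot d^{-3(R-1)/4})=O(d^{-1/2})$, every $x_i$ has two coordinates of modulus at least $d^{-3/4}$. Fix such an $x_i$, a unit vector $w_0\perp x_i$, and $T=\pm[1/2,1]$. Let $\varphi$ indicate that

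$$
v_J\text{ is }\zeta\text{-regular},\qquad\langle x_i,v_J\rangle\in\sigma T,\qquad\langle w_0,v_J\rangle\ge2\zeta .
$$

Its one-variable integrals are $O(\sigma d^{3/4})$, since $|x_i\circ p|\ge\zeta d^{-3/4}$ for regular $p$.

For a small constant $\zeta$, we claim that $\mathbb E\varphi\gtrsim\sigma$. Write $v_J=p\circ x$. With constant probability, all coordinates of $p$ have modulus at least $c$. Given such a $p$, the middle condition has probability at least $c\sigma$. Given also $\langle x_i,v_J\rangle$, the vector $x$ is within $O(\sigma)$ of a uniform unit vector in $(x_i\circ p)^\perp$. On this hyperplane, the functional $\langle w_0\circ p,\cdot\rangle$ has norm at least $c$, and all coordinate functionals but one have norm at least $1/\sqrt2$. The other two conditions thus hold with conditional probability at least $1/4$, for small $\zeta$ and $\sigma$.

Lemma 1 supplies at least $c\nu$ tuples with $\varphi=1$. Each anchor occurs in at most $C(\nu d^{-1/4}+1)\log^{q-1}d\lesssim\nu/\log^2d$ of them. Keep $\lceil c\nu\rceil$ tuples for each $T$ and each $w_0$ in a $\zeta$-net, and let $\mathcal N_i$ be the union. Set $\mathcal N_i=\emptyset$ if these counting bounds fail. Choosing $w_0$ near the direction of $w$, and $T$ with the sign of $s$, proves (i).

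For (ii), fix the mode of $i$ and condition on the other modes. The vectors $A_i$ with coordinates $A_{ij}=\#\{(i,J)\in\mathcal N_i:j\in J\}$ are independent, and $|A_i|^2\lesssim\nu^2/\log^2d$.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $n\times n$ matrices have norms at most $b$ and expectations summing to at most $I$, their sum exceeds $2$ in norm with probability at most $n(e/4)^{1/b}$. Put $\Sigma=\sum_i\mathbb EA_iA_i^\top+C\nu^2(\log d)^{-1}I$, and apply this to $\Sigma^{-1/2}A_iA_i^\top\Sigma^{-1/2}$. We obtain $\sum_iA_iA_i^\top\preceq2\Sigma$ with probability $1-O(1/d)$. By (14),

$$
\sum_i\mathbb E\langle A_i,\delta\rangle^2\lesssim d\sigma^2\sum_{v_J,v_{J'}\text{ regular}}\frac{\delta_J\delta_{J'}}{\sigma+\angle(v_J,v_{J'})}.
$$

Pairs with $\angle>\gamma$ contribute $O\{\nu^2\|\delta\|_1^2/(\gamma d)\}$. For the others, use $2\delta_J\delta_{J'}\le\delta_J^2+\delta_{J'}^2$, Lemma 2, and $\sum_J\delta_J^2\lesssim d^{q-1}\|\delta\|_2^2$. ∎

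A *box* is a product $I=I_1\times\dots\times I_K$ of sets of anchors. Put $\mathbb S_\zeta=\{x\in\mathbb S:\min_r|x_r|\ge\zeta\}$. For an interval $T\subset[-1,1]$, define

$$
k_\eta=\eta^{-1}\mathbf 1_{\eta T},\qquad Z_\eta(I,T)=d^{-K}\sum_{\omega\in I}k_\eta(P(x_\omega)).
$$

**Lemma 4.** *Fix $\zeta,\varepsilon>0$ and $T$. For each sufficiently small fixed $\eta$ and each $\sigma\le\eta$, with probability $1-O(1/d)$, every box with directions in $\mathbb S_\zeta$ satisfies $Z_\sigma(I,T)\ge Z_\eta(I,T)-\varepsilon$. The implicit constant may depend on $\zeta,\varepsilon,T,\eta$.*

*Proof.* Put

$$
f(x)=d^{-q}\sum_{J\in I_2\times\dots\times I_K}(k_\sigma-k_\eta)(\langle x,v_J\rangle),
$$

and expand $\int f^2$ as a sum over pairs $J,J'$. Take $\gamma\ge\eta$. For pairs with $\angle\le\gamma$, drop the negative cross terms. By (14) and Lemma 2 with $\zeta^q$ in place of $\zeta$, they contribute at most $C(\gamma^{c_0}+1/\log d)$.

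For the other pairs, the joint densities of $(\langle x,v_J\rangle,\langle x,v_{J'}\rangle)$ are equicontinuous at the origin. The four terms of the product thus have the same limit as $\eta\to0$, and they cancel uniformly. Choosing $\gamma$ and then $\eta$ small, we make $\int f^2$ smaller than any prescribed constant, for all boxes at once and all large $d$.

Condition on modes $2,\dots,K$ and fix $\varepsilon'>0$. Each anchor in mode 1 independently has $|f(x_i)|>\varepsilon'$ with probability at most a constant $\pi$, which can be made arbitrarily small. The probability that some box has more than $\varepsilon'd$ such anchors is at most $2^{Kd}\pi^{\varepsilon'd}\le e^{-d}$.

Each such anchor in $I_1$ contributes $O(1/d)$ to $Z_\eta$, with a constant independent of $\eta$. Indeed, by the uniform law of large numbers for slabs, every slab of width $2\eta/\zeta^q$ contains $O(\eta d)$ directions from mode 2, except with exponentially small probability. Hence $Z_\sigma\ge Z_\eta-C\varepsilon'$. ∎

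Enumerate the nondegenerate closed rational intervals in $[-1,1]$. Choose $\eta_j\downarrow0$, below the threshold in Lemma 3, so that Lemma 4 applies at $\eta=\eta_j$ with $\zeta=\varepsilon=1/j$ to the first $j$ intervals. Let $\mathcal G_m$ be the event that:

- these conclusions of Lemma 4 hold for all $j\le m$;
- the conclusions of Lemma 3 hold;
- in each mode, the empirical law of the anchor directions is within $1/m$ of uniform in bounded Lipschitz distance.

Then $\mathbb P(\mathcal G_m)\ge1-C_md^{-1/2}$ when $\sigma\le\eta_m$. A *typical sequence* is a sequence of factor configurations whose $m$th term lies in $\mathcal G_m$ and has $d\ge m$ and $\sigma\le\eta_m$.

### A.2 Rigidity

Let $\mathbf e_1,\dots,\mathbf e_R$ be the standard basis and $\mathbf e_0$ its sum.

**Lemma 5 (Möbius net).** *Let $\mathcal F\subset\mathbb Q^R\setminus\{0\}$ contain $\mathbf e_0,\dots,\mathbf e_R$. Suppose that whenever two proper subspaces spanned by elements of $\mathcal F$ intersect in a line, all nonzero rational points of that line belong to $\mathcal F$. Then $\mathcal F=\mathbb Q^R\setminus\{0\}$.*

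*Proof.* Intersecting $\operatorname{span}(\mathbf e_r,\mathbf e_s)$ with the span of $\mathbf e_0$ and the other basis vectors gives $\mathbf e_r+\mathbf e_s\in\mathcal F$.

Take a third index $t$, using $R\ge3$. Triangulate the grid $\mathbf e_t+\mathbb Z\mathbf e_r+\mathbb Z\mathbf e_s$ along the directions $\mathbf e_r$, $\mathbf e_s$ and $\mathbf e_r+\mathbf e_s$. If two vertices of a triangle lie in $\mathcal F$, so does the third. Starting from $\mathbf e_t$ and $\mathbf e_t+\mathbf e_r$, we obtain the whole grid. Intersecting $\operatorname{span}(\mathbf e_r,\mathbf e_s)$ with planes through $\mathbf e_t$ and a grid point gives all rational vectors supported on $\{r,s\}$.

If $p$ has larger support, containing $r$ and $s$, intersect $\operatorname{span}(p-p_r\mathbf e_r,\mathbf e_r)$ with $\operatorname{span}(p-p_s\mathbf e_s,\mathbf e_s)$ and use induction on the support size. ∎

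**Lemma 6.** *Consider a sequence of finite families $(x_i,z_i)$ and $(v_j,y_j)$ in $\mathbb S\times\mathbb R^R$. Suppose the empirical laws of the $x_i$ and of the $v_j$ converge to measures of full support. Suppose also that $\langle x_i,v_j\rangle\langle z_i,y_j\rangle>0$ outside a vanishing fraction of pairs. Then there are invertible matrices $B$ such that $Bz_i/|Bz_i|-x_i\to0$, uniformly outside a vanishing fraction of indices.*

*Proof.* Say that a pair *agrees* if the inequality holds. By Markov's inequality, we can discard a vanishing fraction of each family so that each remaining index disagrees with a uniformly vanishing fraction of the other family.

We first show that positive combinations are preserved. Suppose $x_{i_0},\dots,x_{i_R}$ converge, the last $R$ limits are independent, and the first limit is a strictly positive combination of them. Every strict sign pattern except $\pm(-,+,\dots,+)$ is produced on the limits by an open set of linear functionals. Hence it is eventually produced on $z_{i_0},\dots,z_{i_R}$ by some $y_j$.

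Take a nontrivial relation $\sum_r\lambda_rz_{i_r}=0$. No sign pattern $(s_r)$ with all $s_r\lambda_r\ge0$ can be produced. If some $\lambda_r$ vanished, two such patterns would differ in exactly one place, which is impossible. So every nontrivial relation has signs $\pm(-,+,\dots,+)$. Thus $z_{i_1},\dots,z_{i_R}$ are eventually independent, and $z_{i_0}$ is a strictly positive combination of them. The same holds with the families exchanged.

Choose $v_{j_r}\to\mathbf e_r/|\mathbf e_r|$ for $0\le r\le R$. Then $y_{j_0}=\sum_{r\ge1}\lambda_ry_{j_r}$ with $\lambda_r>0$. Let $B$ have rows $\lambda_ry_{j_r}^\top$. Call $p\ne0$ *faithful* if, whenever $x_i\to x$ along a subsequence and $\langle x,p\rangle\ne0$, the number $\langle Bz_i,p\rangle$ eventually has the sign of $\langle x,p\rangle$.

Each $\mathbf e_r$ is faithful. To see this, write $x$ as a strictly positive combination of a basis lying strictly on the same side of $\mathbf e_r^\perp$. Approximate that basis by indices agreeing with $j_r$, and use preservation of positive combinations.

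Next we verify the rule of Lemma 5. Write $p=\sum p_l=\sum p'_l$, where each sum consists of independent faithful vectors and the two spans meet in $\mathbb Rp$. Let $U=\{x:\langle x,p_l\rangle>0\text{ for all }l\}$, and define $U'$ likewise. The required sign holds for limits in $U\cup U'$. The dual cone of $U+U'$ is $\operatorname{cone}(p_l)\cap\operatorname{cone}(p'_l)=\mathbb R_+p$. Hence $U+U'=\{x:\langle x,p\rangle>0\}$.

As $U$ and $U'$ are open cones, each point of $U+U'$ is a strictly positive combination of a basis from $U\cup U'$. The required sign therefore holds on this half-space, and by symmetry on the opposite one.

So all nonzero rational vectors are faithful. If $x_i\to x$, then $Bz_i\ne0$ eventually, and any limit $z$ of $Bz_i/|Bz_i|$ satisfies $\langle z,p\rangle\langle x,p\rangle\ge0$ for all rational $p$. Thus $z=x$. Compactness gives uniformity. ∎

**Lemma 7.** *Let $w:\mathbb R^R\to\mathbb R^R$ be measurable. Suppose that for almost every $v\in\mathbb S$, the function $\langle w(\cdot),v\rangle$ agrees almost everywhere on $v^\perp$ with a linear function. Then there is a matrix $M$ with $w(a)-Ma\in\mathbb Ra$ for almost every $a$.*

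*Proof.* Let $j<R$. We may draw $v$ and then independent vectors $a_1,\dots,a_j\in v^\perp$, or draw the vectors and then $v$ orthogonal to them. Both procedures give smooth positive measures on the same manifold, so they have the same null sets. Therefore, for all nonzero rational coefficients $\lambda_l$ and almost every $(a_l)$,

$$
w\Big(\sum\lambda_la_l\Big)-\sum\lambda_lw(a_l)\in\operatorname{span}(a_1,\dots,a_j).
$$

For almost every $A\in GL_R(\mathbb R)$, these countably many relations hold for all independent tuples in $A\mathbb Q^R$.

There is a unique trace-zero matrix $M_A$ such that $w(Ap)-M_AAp\in\mathbb RAp$ for $p=\mathbf e_0,\dots,\mathbf e_R$. Indeed, the basis vectors fix the off-diagonal entries of $A^{-1}M_AA$, and $\mathbf e_0$ fixes the differences between its diagonal entries.

The set of rational $p$ with this property satisfies the hypothesis of Lemma 5, so it contains every nonzero rational vector. Hence $M_{AH}=M_A$ for all $H\in GL_R(\mathbb Q)$. A measurable function invariant under a dense subgroup is almost everywhere constant, by continuity of translation in $L^1_{\rm loc}$ applied to its bounded transforms. Take $M$ to be that constant. ∎

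Let $\mathcal Z$ be the set of $x\in\mathbb S^K$ with $P(x)=0$ and no zero coordinate. It is a smooth hypersurface across which $P$ changes sign.

**Lemma 8.** *A $K$-linear form $G$ vanishing on $\mathcal Z$ is a multiple of $P$.*

*Proof.* For generic $x_2,\dots,x_K$, the vector $G(\cdot,x_2,\dots,x_K)$ is parallel to $v=x_2\circ\dots\circ x_K$. Its coordinates thus satisfy the polynomial identities $G_rv_s=G_sv_r$. The monomials $v_r,v_s$ are coprime for $r\ne s$, so $G_r=cv_r$ with a common constant $c$. ∎

**Lemma 9.** *Along a typical sequence, give all but $o(d)$ anchors a mark $m_i=(s_i,w_i)\in\mathbb R\times x_i^\perp$. Suppose at least half of the marks in each mode have norm at most one. Let $G$ be $K$-linear forms with $\|G\|\le1$. For entries consisting of marked anchors, put*

$$
S_\omega=\sum_{i\in\omega}s_i,\qquad L_\omega=G(x_\omega)+\sum_{i\in\omega}\langle w_i,v_{\omega\setminus i}\rangle,\qquad Q_\omega=1+\sum_{i\in\omega}|m_i|.
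$$

*Along a subsequence, one of the following holds.*

*(a) There are fixed matrices $M_k$ and numbers $\bar s_k$ with $\sum_k\bar s_k=0$ such that $G+P_M\to0$, and $m_i-(\bar s_k,\Pi_iM_kx_i)\to0$ uniformly outside $o(d)$ anchors of each mode $k$.*

*(b) There is $(S^*,L^*)\ne0$ with the following property. For every $\varepsilon'>0$ and every nondegenerate closed rational interval $T\subset[-1,1]$, there is $c'>0$ such that eventually at least $c'\nu d$ entries satisfy $t_\omega\in T$ and $|(S_\omega,L_\omega)/Q_\omega-(S^*,L^*)|\le\varepsilon'$.*

*Proof.* Compactify the mark space by adding a sphere of directions at infinity. Pass to a subsequence along which $G\to G_\infty$ and the empirical law of $(x_i,m_i)$ in mode $k$ converges to a law $\pi_k$. Its first marginal is uniform, and it gives mass at least $1/2$ to finite marks.

Let $\Lambda_0$ be the limit of the measures $(2\eta)^{-1}\mathbf 1\{|P|\le\eta\}\,dx$ on the part of $\mathbb S^K$ with no zero coordinate. Write $v_k$ for the coordinatewise product of the $x_l$ with $l\ne k$. By the coarea formula, for any $k$, we obtain $\Lambda_0$ by drawing those $x_l$ uniformly, drawing $x_k$ uniformly from $\mathbb S\cap v_k^\perp$, and weighting by $c/|v_k|$. Put

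$$
\Lambda(dx,dm)=\Lambda_0(dx)\prod_k\pi_k(dm_k\mid x_k).
$$

Take open sets $O_k$ of marked directions, with directions in some $\mathbb S_\zeta$, such that $\Lambda(\prod_kO_k)>0$. Let $I$ be the corresponding box, and put $g_k(x)=\pi_k(O_k\mid x)$. Weak convergence and typicality give, for every large $j$,

$$
\liminf Z_\sigma(I,T)\ge c\int\prod_kg_k(x_k)\,k_{\eta_j}(P(x))\,dx-1/j.
$$

As $j\to\infty$, the integral tends to $|T|\Lambda(\prod_kO_k)$. For continuous $g_k$ this is the coarea formula. It extends to bounded measurable $g_k$ because, after integrating first over another mode, the integral is continuous in $g_k\in L^1$ uniformly in $\eta_j$. So $I$ eventually contains at least $c'\nu d$ entries with $t_\omega\in T$.

The function $(S,L)/Q$, formed with $G_\infty$, extends continuously to the open set where at most one mark is infinite. If it is nonzero at a point of the support of $\Lambda$ in this set, small product neighborhoods of that point give (b). Assume therefore that it vanishes $\Lambda$-almost everywhere on this set.

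Suppose only the mark of mode $k$ is infinite, with unit direction $(\hat s,\hat w)$. The function then equals $(\hat s,\langle\hat w,v_k\rangle)$. Given $x_k$ and its mark, the direction of $v_k$ has a density in $\mathbb S\cap x_k^\perp$. Since $\hat w\perp x_k$, this value is almost surely nonzero. Hence the event that exactly one mark is infinite is $\Lambda$-null.

We next note a connectivity property. Condition on modes $3,\dots,K$. *A function of $(x_1,m_1)$ that almost surely equals a function of $(x_2,m_2)$ is constant.* Indeed, draw $x_1,x_1'$ independently given $x_2$. They are uniform in a common hyperplane whose normal has a positive density. For $R\ge3$, their joint law is equivalent to the product of the uniform laws. Thus the function agrees on two independent draws from $\pi_1$.

With positive measure, the marks in modes $3,\dots,K$ are finite. In that case $m_1$ is finite if and only if $m_2$ is finite, almost surely. Connectivity shows that $m_1$ is almost surely finite, and the same holds in every mode. We conclude that $S=L=0$ almost everywhere. By connectivity again, the scalar marks are constants $\bar s_k$ with sum zero.

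In the identity $L=0$, every term except $\langle w_1,v_1\rangle$ is linear in $x_1$. Two conditionally independent marks over $x_1$ therefore satisfy $\langle w_1-w_1',v\rangle=0$ for almost every $v\perp x_1$. Both are orthogonal to $x_1$, so they coincide. Thus $w_1$ is a function of $x_1$, and its positively homogeneous extension satisfies Lemma 7. It follows that $w_1$ is the projection of $M_1x_1$ onto $x_1^\perp$. The same argument applies in every mode.

Since $\langle x_k,v_k\rangle=0$ on $\mathcal Z$, the form $G_\infty+P_M$ vanishes there. By Lemma 8 it is a multiple of $P$. Subtracting that multiple of the identity from $M_1$ makes it zero and leaves the projections unchanged. Finally, each $\pi_k$ is carried by the graph of a continuous function, so weak convergence gives (a). ∎
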